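# Separating Streaming from Dynamic Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a streaming algorithm for submodular maximization can be made fully dynamic with no loss in its ratio, as Banihashem et al. (ICML'26) did for one particular algorithm. The answer depends on randomness. We construct a class of submodular functions on which a randomized one-pass algorithm with $O(\log n)$ bits of memory has ratio $0.86$, while a dynamic algorithm needs $n^{1/2-\epsilon}$ worst-case expected queries per update to reach $0.76$. In contrast, for any objective and any constraint, a deterministic streaming algorithm that stores $s$ elements can be made fully dynamic. The overhead is polylogarithmic for constant $s$ and $n^{o(1)}$ for $s=o(\log n)$. We also prove that no black-box simulation has overhead $\mathrm{poly}(s,\log n)$.

## 1. Introduction

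Submodular functions measure the quality of summaries, feature sets and recommendations, and the data behind these tasks changes over time. A *streaming* algorithm receives only insertions and must keep few elements. A *fully dynamic* algorithm also receives deletions. It may keep everything, but must spend few oracle queries on each update.

Dynamic algorithms have repeatedly caught up with streaming ones. For non-monotone objectives under a cardinality constraint, Banihashem et al. (2026a) matched the ratio of Alaluf et al. (2022) by *simulating* their streaming algorithm. The data structure maintains an order of the active elements, together with a run of the streaming algorithm on that order. Each stored element is a uniform sample from a known set, so a deletion rarely forces an expensive repair.

That argument uses three features of the simulated algorithm: its pass is deterministic, it never evicts a stored element, and a rejected element leaves no trace. This suggests a question: *which of these features are needed? Can every streaming guarantee be matched dynamically?*

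We show that for algorithms with a small buffer, determinism is the one that matters.

- **Randomized streaming can be strictly stronger** (Theorem 9). On a suitable class of monotone submodular functions, with a constant cardinality bound, two queries per element give ratio $0.86$ in one pass. Every dynamic algorithm with ratio $0.76$ needs $n^{1/2-\epsilon}$ queries per update.
- **Deterministic streaming can always be simulated** (Theorem 4). If the algorithm stores $s$ elements, then $O(\log^{2s+3}n)$ of its steps per update suffice for constant $s$, and $n^{o(1)}$ suffice for $s=o(\log n)$. The objective need not be monotone, or even submodular. The algorithm may evict elements and may remember anything about those it rejects.
- **The overhead cannot be polynomial in $s$ and $\log n$** (Theorem 13). For $\log^4 n\le s\le n$, every black-box simulation needs $2^{\Omega(\sqrt{\log n\log s})}$ steps per update.

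All bounds concern worst-case expected cost, the measure used by Banihashem et al. (2026a). We do not prove amortized lower bounds. The separating class is built for the purpose, and we claim no separation for the class of all submodular functions. The exact overhead for large $s$ remains open.

### 1.1. Related Work

For monotone objectives under a cardinality constraint, ratio $1/2-\epsilon$ is attainable both in streams (Badanidiyuru et al., 2014) and dynamically (Lattanzi et al., 2020; Monemizadeh, 2020). It is also the barrier in both models (Feldman et al., 2020; Chen & Peng, 2022). For matroids, the dynamic algorithms of Duetting et al. (2023) and Banihashem et al. (2024; 2026b) have ratio $1/4-\epsilon$. Hajiaghayi et al. (2026) recently determined several optimal streaming ratios, including $4/9$ for non-monotone objectives under a cardinality constraint with polynomially many queries.

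The generic ways of adding deletions that we know require extra assumptions. Mirzasoleiman et al. (2017) pay for the number of deletions, and Liu & Srinivas (2023) use predictions. The closest work is that of Peng & Rubinstein (2023), who obtain polylogarithmic overhead when the deletion order is known. They also show that this knowledge is necessary in general, using an oracle problem whose answer depends on the exact active set. In maximization, a deleted element can remain in the stream once it has left the buffer. This is what makes Theorem 4 possible, and it is why our lower bounds need different arguments.

We borrow several ideas. Our levels follow the logarithmic rebuilding of Bentley & Saxe (1980) and Peng & Rubinstein (2023). Lemma 6 replaces the uniform invariant of Banihashem et al. (2024; 2026a). Its proof combines a backtracking walk in the style of Sinclair & Jerrum (1989) with restart lengths in the style of Luby et al. (1993). The separation uses a late element that reveals which earlier ones were valuable, as in Huang et al. (2020), and opaque transcripts, as in Peng & Rubinstein (2023). Theorem 13 uses the robustness of large random samples (Ben-Eliezer & Yogev, 2020).

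### 1.2. Preliminaries

Logarithms are in base two.

**Definition 1** (Maximization problem). *We are given a function $f:2^V\to\mathbb R_{\ge0}$ and a family of feasible sets. For $U\subseteq V$, $OPT(U)$ is the largest value of a feasible subset of $U$. The function is submodular if $f(S+a)+f(S+b)\ge f(S)+f(S+a+b)$ for all $S$ and all distinct $a,b\notin S$.*

As in Banihashem et al. (2026a), the oracle returns $f(S)$ for any $S\subseteq V$, whether or not the elements of $S$ are present. Streaming and dynamic algorithms use the same oracle.

A *stream* is a sequence of distinct elements. We use the same symbol for a stream and its set of elements.

**Definition 2** (Streaming algorithm). *A streaming algorithm with buffer size $s$ performs one step per arrival. After a stream $u$ it holds a buffer $B(u)\subseteq u$, with $|B(u)|\le s$ and $B(ue)\subseteq B(u)+e$. The rest of its state is unrestricted. It has ratio $\alpha$ if, on every stream $u$, its output routine returns a feasible subset of $B(u)$ of expected value at least $\alpha\,OPT(u)$. It is deterministic if its steps are; the output routine may still be randomized.*

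A dropped element never returns, so

$$B(v)\cap u\subseteq B(u)\quad\text{whenever $v$ extends $u$.}\tag{1}$$

In the dynamic model, an oblivious adversary fixes a sequence of insertions and deletions. The active set after update $t$ is $V_t$, with $V_0=\emptyset$. A bound $n\ge2$ on $|V_t|$ is known. Ratio $\alpha$ means that after each update, the algorithm reports a feasible subset of $V_t$ of expected value at least $\alpha\,OPT(V_t)$. A *worst-case expected* bound applies to the expected cost of every single update.

**Definition 3** (Simulation). *A simulation of a deterministic streaming algorithm may perform a step from any state it has already reached, and sees only the resulting buffer. After update $t$, it must hold the state of a stream $\pi$ with $B(\pi)\subseteq V_t\subseteq\pi$.*

## 2. Dynamic Algorithm

**Setting.** Fix a deterministic streaming algorithm $\mathcal A$ with buffer size $s$. Define

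$$\gamma(j,h)=12^{\,j+1}\binom{h+j+1}{j+1},\qquad J=\lceil\log n\rceil,\qquad \Gamma=2\gamma(s,J).$$

**Structure of Levels.** We keep streams $\pi_{J+1},\pi_J,\dots,\pi_0$ and their states. The stream $\pi_{J+1}$ is empty, and each $\pi_i$ extends $\pi_{i+1}$. Initially all are empty. Just after level $i$ is built, fewer than $2^i$ active elements are missing from $\pi_i$.

**Updates.** Let $\kappa$ be the least power of two that is at least $20\Gamma$, and let $\Delta_i=\max\{1,2^i/\kappa\}$. Draw one offset $\omega$ uniformly from $\{0,\dots,2^J-1\}$. Level $i$ is *due* at time $t$ if $\Delta_i$ divides $t+\omega$. It is *hit* if update $t$ deletes an element of $B(\pi_i)\setminus\pi_{i+1}$. Level $0$ is always due, and so is every level below a due level.

**Algorithm 1** Levels

```
function UPDATE(t)
    j ← the highest level that is due or hit
    for i ← j down to 0 do
        π_i ← π_{i+1}
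        while |V_t \ π_i| ≥ 2^i do π_i ← SPREAD(π_i, V_t \ π_i)
    run the output routine of A on the state of π_0

function SPREAD(u, R)
    if |R| = 1 then return u followed by the element of R
    return EXTEND(s, ⌊log(|R|/2)⌋, u, ∅)
```

**Construction of Levels.** SPREAD must append a constant fraction of $R$ so that no fixed element is likely to end in the buffer. A random order does not achieve this, since $\mathcal A$ may always keep the same favorites.

The call EXTEND$(j,h,u,Z)$ appends elements of $R$ to $u$ until it has appended $2^h$ of them or the stream enters the *stop set* $Z$. The call is *legal* if $u\notin Z$ and every extension $v\notin Z$ of $u$ has $|B(v)\setminus u|\le j$. The call made by SPREAD is legal.

EXTEND advances by *epochs*. An epoch from $v$ lasts until all of $B(v)\setminus u$ has been evicted, unless it is stopped earlier. Meanwhile one buffer place is occupied, so the epoch can use EXTEND with parameter $j-1$. An epoch from $v$ to $w$ has *rank* $\lfloor\log(|w|-|v|)\rfloor$.

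Only the last two epochs can leave new elements in the final buffer. The danger is that $\mathcal A$ influences which epochs come last. A random walk that sometimes undoes an epoch limits this influence to a constant factor.

**Algorithm 2** Extending a stream

```
function EXTEND(j, h, u, Z)
    Z' ← Z ∪ {v : |v| ≥ |u| + 2^h};   T ← 5·2^h
    repeat                                        // one trial
        stack ← (u);   draw τ uniformly from {0, …, T−1}
        do τ times                                // one move
            draw an integer I ≥ 0 with Pr[I ≥ i] = 2^(−i)
            with probability 4/5:
                w ← EPOCH(top, I)
                if w ≠ fail and w ∉ Z' then push w
            otherwise:
                if top ≠ u and its epoch has rank ≤ I then pop
        w ← EPOCH(top, ∞)
    until w ∈ Z'
    return w

function EPOCH(v, I)                 // j, u, Z' are those of the caller
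    G ← B(v) \ u
    if G = ∅ then return v followed by a uniform element of R \ v
    Z_v ← Z' ∪ {w : B(w) ∩ G = ∅};   w ← v
    for i ← 0 to I do                             // round i
        w ← EXTEND(j−1, i, w, Z_v)
        if w ∈ Z_v then return w
    return fail
```

Membership in each stop set is decided from the length and the buffer of a stream, so it costs no steps.

## 3. Analysis

Lemmas 5 and 8 together give the following theorem.

**Theorem 4.** *Every deterministic streaming algorithm with buffer size $s$ has a simulation with $O(\Gamma^2\log n)$ worst-case expected steps per update. Suppose the algorithm has ratio $\alpha$ and makes at most $q$ queries per step and $q'$ per output. Then there is a fully dynamic algorithm with ratio $\alpha$ and $O(q\Gamma^2\log n+q')$ worst-case expected queries per update.*

Since $\Gamma\le2\big(12e(J+s+1)/(s+1)\big)^{s+1}$, the overhead is $O(\log^{2s+3}n)$ for constant $s$ and $n^{o(1)}$ for $s=o(\log n)$.

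For example, consider monotone submodular objectives with feasible sets of size at most $k$. Deterministic $(1/2-\epsilon)$-approximations whose space depends only on $k$ and $\epsilon$ exist for matroids (Huang et al., 2020, Theorem 1.5) and knapsacks (Hajiaghayi et al., 2026, Theorem 1.8). For fixed $k$ and $\epsilon$, both become fully dynamic with polylogarithmically many queries per update.

**Approximation Guarantee.**

**Lemma 5.** *After update $t$, we have $V_t\subseteq\pi_0$ and $B(\pi_i)\subseteq V_t$ for all $i$. Hence the output is a feasible subset of $V_t$ of expected value at least $\alpha\,OPT(V_t)$.*

*Proof.* Level $0$ is rebuilt at every update, which gives the first inclusion.

For the second, use induction on $t$. Suppose the deleted element lies in $B(\pi_i)$. By (1), the level $i'\ge i$ that appended it is hit, so level $i$ is rebuilt. Thus the levels that are not rebuilt have buffers inside $V_t$. The rebuilt levels extend such a stream by active elements only, so (1) gives the same for them.

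Finally, $\mathcal A$ has ratio $\alpha$ on every stream, and $OPT(\pi_0)\ge OPT(V_t)$. □

**Spreading Invariant.** Fix a call of SPREAD with $|R|\ge2$, and let $\eta=2/|R|$.

**Lemma 6.** *A legal call EXTEND$(j,h,u,Z)$ within it takes steps only from streams outside $Z'$. It returns a proper extension $w\in Z'$ of $u$ with $|w|\le|u|+2^h$, using at most $2^h\gamma(j,h)$ steps in expectation. For every element $e$,*

$$\Pr[e\in B(w)\setminus u]\le\eta\,\gamma(j,h).$$

*Proof.* All streams on the stack lie outside $Z'$, and recursive calls receive larger stop sets. This gives the claims about where steps are taken and about length. In particular, each random element is drawn from at least $|R|/2$ candidates.

We prove the two bounds by induction on $j$. Put

$$C=\sum_{i=0}^h\gamma(j-1,i)=\gamma(j,h)/12,$$

where $\gamma(-1,i)=1$.

*One epoch.* Consider an epoch from $v\notin Z'$. If $G=\emptyset$, it is a single step. This is always the case when $j=0$.

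Otherwise its recursive calls are legal. Indeed, an extension $x\notin Z_v$ has $|B(x)\setminus u|\le j$, and one of these elements belongs to $G\subseteq v$. Every round $i$ except the last appends exactly $2^i$ elements, and a last round $i$ appends between $1$ and $2^i$. So the rank $\rho$ of the epoch is the index of its last round, and $\rho\le h$.

Let $P(v,w)$ be the probability that EPOCH$(v,\infty)$ returns $w$. With the random cap $I$, the same stream is returned with probability $2^{-\rho}P(v,w)$. By induction, an uncapped epoch takes at most $2^hC$ expected steps. A randomly capped one takes at most $C$, because round $i$ is run with probability at most $2^{-i}$.

By (1), an element of $B(w)\setminus v$ was in the buffer at the end of the round that appended it. Summing over rounds gives

$$\sum_{w:\ e\in B(w)\setminus v}P(v,w)\le\eta C.\tag{2}$$

These bounds also hold for a single step, since $C\ge1$.

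*A trial succeeds with probability at least $1/2$.* Let $a(v)=\sum_{w\notin Z'}P(v,w)$. Let $\Phi$ be the sum of $2^\rho$ over the epochs on the stack, so $0\le\Phi\le2^h=T/5$. In a move with top $v$, pushing raises $\Phi$ by $\frac45a(v)$ in expectation, and popping lowers it by at most $\frac15$ in expectation. Let $v_t$ be the top after $t$ moves. Summing over $T$ moves gives

$$\frac45\sum_{t<T}\mathbb E[a(v_t)]-\frac T5\le\frac T5 .$$

The trial fails with probability $\frac1T\sum_{t<T}\mathbb E[a(v_t)]\le\frac12$.

*The top epoch is nearly unbiased.* For a stack $\sigma$ with top $v$, let $\mu(\sigma)$ be the probability that the stack equals $\sigma$ after $\tau$ moves. Write $\sigma w$ for $\sigma$ with $w$ pushed. During $T$ moves, the walk goes from $\sigma w$ to $\sigma$ at most as often as from $\sigma$ to $\sigma w$. Taking expectations and dividing by $T$,

$$\tfrac15\,2^{-\rho}\mu(\sigma w)\le\tfrac45\,2^{-\rho}P(v,w)\,\mu(\sigma).$$

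Hence $\mu(\sigma w)\le4P(v,w)\mu(\sigma)$.

A pushed stream $w$ is outside $Z'$, so its buffer contains nothing from $G$. Therefore $B(w)\setminus u=B(w)\setminus v$. Summing over $\sigma$ and $w$ and using (2), we get $\Pr[e\in B(v_\tau)\setminus u]\le4\eta C$. By (1) and (2), after the final epoch of the trial this probability is at most $5\eta C$.

*Conclusion.* The returned stream is the result of a trial conditioned on success, so the probability in the lemma is at most $10\eta C$. A trial takes at most $TC+2^hC=6\cdot2^hC$ expected steps. Trials are independent, so the expected total is at most $12\cdot2^hC$. □

**Query Complexity.**

**Lemma 7.** *Conditioned on the past, building level $i$ takes $O(\Gamma2^i)$ expected steps, and leaves any fixed element in $B(\pi_i)\setminus\pi_{i+1}$ with probability at most $5\Gamma/2^i$.*

*Proof.* By Lemma 6, SPREAD appends more than $|R|/4$ elements in at most $\Gamma|R|$ expected steps. It leaves each element of $R$ in the buffer with probability at most $\Gamma/|R|$.

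At the start of the build, $|V_t\setminus\pi_{i+1}|<2^{i+2}$. This is clear for $i=J$. For $i<J$, it holds because level $i+1$ is rebuilt at least once every $\Delta_{i+1}\le2^{i+1}$ updates. Since $(3/4)^5<1/4$, there are at most five calls, each with $2^i\le|R|<2^{i+2}$. Now apply (1) and a union bound. □

**Lemma 8.** *Each update takes $O(\Gamma^2\log n)$ steps in expectation.*

*Proof.* We show by induction on $t$ that level $i$ is hit at time $t$ with probability at most $10\Gamma/2^i$.

Unless it is still in its initial empty form, level $i$ was built during the preceding $\Delta_i$ updates. It is built only when it is due or some level $i'\ge i$ is hit. If $\Delta_i>1$, the expected number of builds in this window is therefore at most

$$1+\Delta_i\sum_{i'\ge i}10\Gamma/2^{i'}\le1+20\Gamma/\kappa\le2.$$

If $\Delta_i=1$, there is at most one build. The element deleted at time $t$ is fixed in advance, so Lemma 7 completes the induction.

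Level $i$ is due with probability at most $\kappa/2^i$. Thus rebuilding starts at level $i$ with probability $O(\Gamma/2^i)$, and then takes $O(\Gamma2^i)$ expected steps. Summing over the $J+1$ levels proves the lemma. □

## 4. Lower Bounds

Notation is local to each subsection.

### 4.1. Randomized Streaming Algorithms

The next theorem follows from Lemmas 10, 11 and 12. It applies to all dynamic algorithms, whether or not they are simulations.

**Theorem 9.** *For every $0<\epsilon<1/2$ there is a constant $k$ such that, for all large $n$, some class of monotone submodular functions on $\mathrm{poly}(n)$ elements has the following properties under the cardinality constraint $k$.*

1. *A randomized streaming algorithm has ratio $0.86$ on every function in the class and every stream. It uses buffer size $3k$, $O(\log n)$ bits of memory, and at most two queries per element.*
2. *Every dynamic algorithm with ratio $0.76$ on the class needs more than $n^{1/2-\epsilon}$ worst-case expected queries per update, on sequences with at most $n+1$ active elements.*

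The construction has a valuable set $O$ and a set $H$ of weaker substitutes. Their value shows only in the presence of a key. The oracle points out members of $O$ to a run that has seen few elements of $H$. A run that has seen many gets no such help, but can recognize some substitutes by guessing. A dynamic algorithm cannot avoid $H$, so it finds only substitutes, and the adversary deletes them.

**The Functions.** Set $\theta=\epsilon/4$, $c=\lceil6/\theta\rceil$ and $L=\lceil n^{1/2-2\theta}\rceil$. Let $k$ be a multiple of $50$ that is large compared with $c$, and let $h=0.46k$. The ground set is a disjoint union of known sets,

$$V=X\cup W\cup Y\cup\{y_0\}\cup K,$$

where $|X|=n$, $|W|=\lceil n^{1/2-3\theta}\rceil$, $|Y|=n^{10}$ and $|K|=n^3$.

A function in the class is specified by hidden data. First come disjoint sets $H,O\subseteq X$ with $|O|\le k-1$, and a *key* $z\in K$. Let $g(S)=|S\cap O|+\min\{|S\cap H|,h\}$. For $z\notin S$, define

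$$f_0(S)=\min\{2k,|S|\},\qquad f_0(S+z)=\min\Big\{2k,\ k+\frac{|S|+g(S)}2\Big\}.$$

The remaining data define a function $\psi:2^V\to[0,1]$, which vanishes except on two kinds of pairs.

- *Labels.* Each $e\in X$ has a hidden label $\phi(e)\in W$. If $e\in H$, then $\psi(\{\phi(e),e\})=1$.
- *Tokens.* A *state* is a pair $(A,\ell)$ with $A\subseteq O$ and $0\le\ell\le L$. There are at most $n$ states. Reading $e\in O$ adds $e$ to $A$, and reading $e\in H$ raises $\ell$ by one, up to $L$. Other elements change nothing. The *flag* is $1$ if $e\in O$ is read in a state with $|A|\ge c$ and $\ell<L$, and is $0$ otherwise.

  A hidden injection $\nu$ maps the pairs $(\sigma,i)$, with $\sigma$ a state and $i\in[n^5]$, into $Y$. We call $\nu(\sigma,i)$ a *token* with state $\sigma$. Also, $y_0$ is a token with state $(\emptyset,0)$. Each token $y$ and element $e\in X$ have a hidden index $\iota(y,e)\in[n^5]$. Let $\sigma'$ result from reading $e$ in the state of $y$, and let $y'=\nu(\sigma',\iota(y,e))$. Numbering $Y$ from $1$ to $|Y|$, we set $\psi(\{y,e\})=(2y'+\mathrm{flag})/(2|Y|+1)$.

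The objective is

$$f(S)=f_0(S)+|V|^{-2}\big(2|V||S|-|S|^2+\psi(S)\big).$$

A query on a label pair or a token pair reveals its value of $\psi$. On feasible sets, $f=f_0+o(1)$.

**Lemma 10.** *The function $f$ is nonnegative, monotone and submodular. Unless $z\in S$ and $|S|\le2k$, we have $f_0(S)=\min\{2k,|S|\}$.*

*Proof.* Both branches of $f_0$ are monotone and submodular, and both equal $2k$ once $|S|\ge2k$. For smaller $S$, marginal values equal $1$ in the first branch and are at most $1$ in the second. This gives the submodular inequality for pairs that include $z$. Adding $z$ never lowers $f_0$, because $k+|S|/2\ge|S|$ when $|S|\le2k$.

The term $2|V||S|-|S|^2$ has marginal values at least $1$ and satisfies each submodular inequality with slack $2$. Adding $\psi$ therefore preserves both properties. □

**The Streaming Algorithm.** Keep the first $k$ arrivals. Test each arrival from $K$ with a singleton query, and keep $z$ if it appears. Maintain a token, initially $y_0$. For each arrival $e\in X$, make two queries:

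1. Query $e$ with the current token. Move to the returned token, and keep $e$ if it is flagged.
2. Query $e$ with a uniformly random label. Keep the first $h$ elements recognized in this way as members of $H$.

If at most $k$ elements arrived, or $z$ did not, output the first $k$ arrivals. Otherwise output $z$ with the larger of the flagged and recognized groups, padded to size $k$ from the first arrivals.

**Lemma 11.** *This algorithm satisfies part 1 of Theorem 9.*

*Proof.* The resource bounds are immediate. In the first output case, the solution is optimal for $f_0$. In the second, a set consisting of $z$ and a $(k-1)$-set $S$ has $f_0$-value $(3k-1+g(S))/2$, and some such set is optimal for $f_0$.

Suppose fewer than $L$ elements of $H$ arrive. Then all but at most $c$ of the arriving elements of $O$ are flagged. The output's value of $g$ is within $c+h$ of the best possible, so the ratio is at least $(3k-1-c)/(3k-1+h)$. This tends to $3/3.46>0.867$ as $k$ grows.

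Otherwise, at least $L$ elements are each recognized independently with probability $1/|W|$. Since $L/|W|\to\infty$, at least $h$ are recognized with probability $1-o(1)$. The ratio is then at least $(3k-1+h)/(4k-2)\ge0.865$. □

**The Dynamic Bound.**

**Lemma 12.** *Part 2 of Theorem 9 holds.*

*Proof.* Put each element of $X$ in $H$ independently with probability $p=n^{-1/2-\theta}$. With probability $1-o(1)$ we have $|H|\le n/2$. In that case let $O$ be a uniform $(k-1)$-subset of $X\setminus H$, and otherwise let $O=\emptyset$. Choose $z,\phi,\nu,\iota$ uniformly and independently. The adversary has three phases: insert $X$ in a fixed order, delete $H$, and insert $z$.

Suppose the algorithm makes at most $n^{1/2-4\theta}$ expected queries per update. Let $D=n^{1-\theta/2}$. Halt the algorithm if it exceeds $n^{3/2-15\theta/4}$, $D$ or $\sqrt n$ queries in the respective phases. By Markov's inequality, this happens with probability $o(1)$. There are now at most $n^2$ queries in total.

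*An ideal run.* Answer the queries by the following rules.

- Label pairs are answered truthfully.
- For a new pair $\{y,e\}$, where $y$ is $y_0$ or was returned earlier, return flag $0$ and a uniform element of $Y$ not yet tried or returned as a token. For any other $y\in Y$, use $\psi=0$. Repeated queries get the same answer.
- In the first two phases, evaluate $f_0$ as if the query did not contain $z$. In the third, evaluate it as if $O$ were empty.

Given $H$, this run is independent of $O$. Its first two phases are also independent of $z$. Each returned token has a *history*: the set of elements of $X$ read along the chain of queries that leads to it from $y_0$.

*Histories with few elements of $H$ are small.* Call $e$ *opened* if $\{\phi(e),e\}$ is queried in the first phase. Condition on $H$. Until $e$ is opened, each of the first $|W|/2$ distinct guesses for its label succeeds with conditional probability at most $2/|W|$. With $Q$ queries, at most $2Q/|W|$ elements receive more guesses than that. The expected number of opened elements is thus at most

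$$4n^{3/2-15\theta/4}/|W|=o(D).$$

So with probability $1-o(1)$, at most $D$ elements are opened.

The first phase depends on $H$ only through the opened elements. Conditioned on $\phi$ and on this phase, the unopened elements lie in $H$ independently with probability $p$. Since $pD\ge2L$, a first-phase history with more than $D$ unopened elements contains fewer than $L$ elements of $H$ with probability at most $e^{-pD/8}$. Take a union bound over the at most $n^2$ histories.

Later phases add at most $D+\sqrt n$ elements to a history. Hence, with probability $1-o(1)$, every history with fewer than $L$ elements of $H$ has size at most $4D$.

*The real run agrees with the ideal run.* Sample $\iota$ and $\nu$ only when they are needed. The runs can be coupled to agree unless one of the following events occurs.

1. Two sampled indices coincide, or an element of $Y$ is tried before it was returned and turns out to be a token. This has probability $O(n^4/n^5+n^2\cdot n^6/n^{10})=o(1)$. Until then, each new token is uniform among the unused elements of $Y$, whatever its state.
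2. Some history has fewer than $L$ elements of $H$ and at least $c$ elements of $O$. This is necessary for a flag to equal $1$. By the size bound and the independence of $O$, it has probability at most $o(1)+n^2\,2^k(8D/n)^c=o(1)$.
3. A query of size at most $2k$ in the first two phases contains $z$. This has probability at most $2kn^2/n^3$.
4. A query of size at most $2k$ in the third phase meets $O$. This has probability $O(k^2/\sqrt n)$.

By Lemma 10, larger queries cannot distinguish the runs.

The ideal output meets $O$ with probability $O(k^2/n)$. So with probability $1-o(1)$, the real output avoids $O$. It also avoids the deleted set $H$. Its expected value is therefore at most $(3k-1)/2+o(1)$, while the expected optimum is at least $2k-1-o(1)$. For large $k$, some fixed instance gives a ratio below $0.76$. □

### 4.2. Large Buffers

**Theorem 13.** *For large $n$ and $\log^4n\le s\le n$, a simulation that works for all deterministic algorithms with buffer size $s$ needs $2^{\Omega(\sqrt{\log n\log s})}$ worst-case expected steps per update.*

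The hard algorithm alternates random sampling with hidden filters. Sampling prevents the simulation from testing many elements against a filter. The samples are also too large to be steered by retrying.

**The Hard Algorithm.** For integers $r\ge1$ and $b\ge4$, set

$$\beta=2^b,\quad a=4rb,\quad w=4\beta a^4,\quad \ell=8\beta w,\quad d=8\beta\,2^a,\quad L_i=w(2d)^i.$$

The ground set has $N=4L_r$ elements. Each element has $r$ independent hidden bits, each equal to $1$ with probability $1/\beta$. Let $H_i$ be the set of elements whose first $i$ bits are $1$.

A *$0$-block* consists of $w$ consecutive arrivals, all of which *survive*. An *$i$-block* consists of $d$ consecutive $(i-1)$-blocks followed by an equally long pause, whose arrivals are discarded. Its length is $L_i$, and it is processed as follows.

1. Each sub-block supplies $w$ *slots*, which hold its survivors or are empty. Consecutive slots form $2^a$ lists of $\ell$ slots each.
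2. These lists are merged along a complete binary tree as soon as they are available. A merge keeps $\ell$ uniformly random slots out of $2\ell$.
3. The root list is held through the pause. Then the $i$th bits of its elements are read, and we call these elements *$i$-exposed*. The first $w$ with bit $1$ survive, or all of them if there are fewer.

The survivors of an $i$-block lie in $H_i$. The block is *full* if it has $w$ survivors. The algorithm processes one $r$-block and then keeps its survivors forever, discarding later arrivals. Its buffer size is at most $s_0=r(a+2)\ell$.

The choices in each merge are drawn in advance, independently for every possible stream prefix. Fixing these choices and the hidden bits gives a deterministic algorithm.

**Lemma 14.** *Let $Q=\beta^rN$. Suppose a simulation takes at most $Q$ steps and has no other information about the random choices. With probability at least $7/8$, every $r$-block it completes is full.*

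*Proof.* We exclude two kinds of events.

First, condition on the hidden bits. Each new merge uses fresh randomness. By Hoeffding's inequality for sampling without replacement, a merge in an $i$-block lowers the fraction of slots holding elements of $H_i$ by more than $1/(8\beta a)$ with probability at most

$$\exp\big(-2\ell/(8\beta a)^2\big)=e^{-a^2}.$$

Second, condition instead on the whole execution, including all bits that were read. The unread bits remain independent. Call a completed $i$-block *fresh* if at least half of its $2^a\ell$ input slots hold elements that are never $i$-exposed in the execution. These elements are distinct and lie in $H_{i-1}$. By a Chernoff bound, a fresh block has elements of $H_i$ in less than a $1/(4\beta)$ fraction of its input slots with probability at most $\exp(-2^a\ell/(16\beta))\le e^{-a^2}$.

There are at most $Qa$ merges and at most $Q$ completed blocks with $i\ge1$. Since $a\ge16r$, the parameters satisfy

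$$Q(a+1)\le2^{4ra}\le2^{a^2/4}.\tag{3}$$

So with probability at least $7/8$, none of these events occurs. The root list of each fresh $i$-block then has at least $\ell/(8\beta)=w$ elements of $H_i$, and the block is full.

It remains to count exposures. An $i$-exposed element lies in the buffers of at least $L_i/2$ reached streams, because of the pause. Hence at most $2Qs_0/L_i$ elements are $i$-exposed.

Fix a completed $r$-block. Its $i$-blocks have $d^{r-i}2^a\ell$ input slots in total. The fraction of these slots holding $i$-exposed elements is therefore at most

$$\xi_i=8\beta^r\,r(a+2)\,2^{r-i-a}.$$

Let $\varphi_i$ be the fraction of its $i$-blocks that are not full. In such a block, more than half of the input slots are empty or hold exposed elements. Thus $\varphi_0=0$ and $\varphi_i\le2(\varphi_{i-1}+\xi_i)$, which gives

$$\varphi_r\le6r(a+2)\,(4\beta)^r\,2^{-a}<2^{a/2}\,2^{3a/8}\,2^{-a}<1 .$$

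So the $r$-block is full. □

*Proof of Theorem 13.* The adversary inserts all $N$ elements in a fixed order and then deletes $H_r$. Suppose each update takes at most $\beta^r/8$ expected steps. By Markov's inequality and Lemma 14, with probability at least $1/2$ all of the following hold:

- The insertions take at most $Q$ steps.
- Every $r$-block completed during the insertions is full.
- We have $|H_r|\le N/4$.

In this event, the final stream has length at least $3N/4$, and its buffer avoids $H_r$. Its prefix of length $L_r=N/4$ was therefore not reached during the insertions, and neither was any longer prefix. So the deletions take at least $N/2$ steps.

The expected cost of the deletions is thus at least $N/4$. But it is at most $(\beta^r/8)\,\mathbb E|H_r|=N/8$, a contradiction.

Finally, take $b=\lfloor(\log s)/20\rfloor$ and $r=\lfloor\sqrt{\log n/(16b)}\rfloor$. For large $n$, we have $b\ge4$ and $r\ge1$. By (3), $N\le2^{16r^2b}\le n$. The buffer size satisfies

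$$s_0=O(\beta^2r^6b^5)=O(s^{1/10}\log^3n\,\log^2s)\le s .$$

The lower bound is $\beta^r/8=2^{rb-3}=2^{\Omega(\sqrt{\log n\log s})}$. □

## Impact Statement

These results compare two models of computation, and we expect no direct societal effect. Our simulation may retain information about deleted elements, so it should not be used where a deletion must erase that information.
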